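\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\wt}{\widetilde}

\title{Identifiability of Mixtures of Football Event Sequences:\\ A Short Proof Based on the Last Event}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{AGMS} cluster football possessions with a mixture whose components combine an absorbing Markov chain, gamma waiting times and truncated Gaussian displacements. Their main theoretical result is that the parameters are identifiable. We give a short, self-contained proof. All possessions end with the same event, and the possible joint densities of its waiting time and location are linearly independent. A single comparison of coefficients therefore recovers each component in full, after which the parameters are read from conditional distributions. There is no induction on the components and no matching of labels across event types. The hypothesis is also weaker: the components need only differ at the last event, in time or in space, instead of differing in time at every event.
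\end{abstract}

\noindent\textbf{Keywords:} absorbing Markov chains, identifiability, linear independence, marked point processes, mixture models

\section{Introduction}

Event data describe a football possession by the type, time and location of each action until the ball is lost. With the aim of selecting scenarios for virtual training, \citet{AGMS} group possessions by fitting a finite mixture of marked point processes. The clusters are interpreted through the fitted parameters, so it matters that the distribution of a possession determines these parameters. This is their Lemma~1, the main theoretical result of their paper.

The basic tools for such questions are classical. \citet{Teicher} proved that finite gamma mixtures and finite normal mixtures are identifiable, by ordering the components so that one of them dominates in a limit. \citet{YS} showed that identifiability of all finite mixtures from a family is equivalent to linear independence of the family. These results do not apply directly to whole possessions, whose laws do not form a linearly independent family (see Section~\ref{sec:prop}).

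Several works adapt these tools to sequences. The closest model is that of \citet{Cardot}, who study identifiability of mixtures of semi-Markov chains, without spatial marks, through the sojourn time of the first transition. \citet{DMN} combine Teicher's argument with Vandermonde matrices for mixtures of hidden Markov models. For Markov switching models, \citet{AP} fix the past and identify the mixture that governs the next observation, while \citet{BWL} prove linear independence of products of transition densities by induction on their length. For the possession model itself, the only earlier proof we know is that of \citet{AGMS}.

We borrow Teicher's dominant-term argument, the linear independence viewpoint of Yakowitz and Spragins, and the device of fixing the past. Our contribution is to apply them at the \emph{last} event, and to its time and location \emph{together}. This event occurs in every possession, and nothing follows it. Its time and location thus enter exactly one factor of each component density, and all the other factors can be treated as a coefficient. The proof does not rely on any of the results cited above.

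Section~\ref{sec:model} recalls the model, states the results and compares the two proofs. Section~\ref{sec:concl} concludes. Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Mixtures of marked point processes stopped by an absorbing mark}\label{sec:model}

\subsection{Random variables describing a possession}

The pitch is a closed bounded rectangle $D\subset\mathbb R^2$ with nonempty interior. A possession starts with the event $S_0=0$ at a given location $U_0=u_0\in D$, which is arbitrary and fixed throughout. It continues with events $S_1,\ldots,S_{M-1}\in\{1,\ldots,E\}$ and stops with the loss of the ball, $S_M=E+1$, where $M\geq1$ is random. Event $j$ occurs at $U_j\in D$ after a waiting time $\Delta T_j>0$. The notation $\{S_j=e\}$ includes the requirement $j\leq M$. A realization is written $x=(s_j,\Delta t_j,u_j)_{1\leq j\leq m}$.

\subsection{Mixture model written event by event}

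Let $\gamma(t;\rho_1,\rho_2)\propto t^{\rho_1-1}e^{-t/\rho_2}$ be the gamma density with shape $\rho_1$ and scale $\rho_2$. For $\alpha=(\eta_1,\eta_2,\rho_2,\rho_1)\in(0,\infty)^4$ and $u\in D$, define the \emph{step density} on $(0,\infty)\times D$ by
\begin{equation}\label{eq:step}
p_\alpha(t,v\mid u)=\frac{\gamma(t;\rho_1,\rho_2)}{N(t,u;\eta_1,\eta_2)}
\prod_{h=1}^2\exp\left\{-\frac{(v^{(h)}-u^{(h)})^2}{2\eta_h^2\,t}\right\},
\end{equation}
where $v^{(h)}$ is coordinate $h$ of $v$ and $N(t,u;\eta_1,\eta_2)>0$ is the integral of the product over $v\in D$. It describes a gamma waiting time $t$ followed by a Gaussian move from $u$ to $v$, truncated to the pitch.

Component $k$ has transition probabilities $\Gamma_k[e,e']$, for $0\leq e\leq E$ and $1\leq e'\leq E+1$, under which the chain started at $0$ reaches $E+1$ almost surely. It also has a step parameter
\[
\alpha_{k,e}=(\eta_{k,1,e},\eta_{k,2,e},\rho_{k,e,2},\rho_{k,e,1})
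\]
for each $e\in\{1,\ldots,E+1\}$. With proportions $\pi_k\geq0$ summing to one, the density of a possession is
\begin{equation}\label{eq:model}
f(x;\theta)=\sum_{k=1}^K\pi_kf_k(x),\qquad
f_k(x)=\prod_{j=1}^m\Gamma_k[s_{j-1},s_j]\;p_{\alpha_{k,s_j}}(\Delta t_j,u_j\mid u_{j-1}),
\end{equation}
where $\theta$ collects all the $\pi_k$, $\Gamma_k$ and $\alpha_{k,e}$. Each $f_k$ is a probability density, and we write $\mathbb P_k$ and $\mathbb E_k$ for its law and expectation.

This is model (1)--(4) of \citet{AGMS}. They write the spatial density for displacements divided by $\sqrt{\Delta t_j}$, so their expression is \eqref{eq:model} multiplied by $\prod_j\Delta t_j$. This factor contains no parameter and has no effect on identifiability.

\subsection{Model properties}\label{sec:prop}

We work under the following conditions, which are weaker than the original ones (see Section~\ref{sec:connection}).

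\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item $\pi_k>0$ for every $k$.
\item In every component, every event type occurs with positive probability.
\item The parameters $\alpha_{1,E+1},\ldots,\alpha_{K,E+1}$ of the last event are pairwise distinct.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm}
Let $\theta$ have $K$ components and satisfy Assumption~\ref{ass}, and let $\wt\theta$ be any parameter with at most $K$ components. If $\theta$ and $\wt\theta$ define the same distribution, then they are equal up to a permutation of the component labels.
\end{theorem}

The first two conditions are necessary, because the parameters of an absent component, or of an event that never occurs, do not affect the distribution. The third cannot simply be dropped. Indeed, $f_k$ is linear in the row $\Gamma_k[0,\cdot]$, so components that differ only in this row merge into a single component.

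The gamma and Gaussian forms matter only through the following fact about one step.

\begin{lemma}\label{lem:indep}
For each $u\in D$, the functions $p_\alpha(\cdot,\cdot\mid u)$, $\alpha\in(0,\infty)^4$, are linearly independent.
\end{lemma}

For completeness, we also derive the three cluster indicators given in Lemmas~2 and~3 of \citet{AGMS}. This is the usual fundamental matrix computation \citep{KS}, and it is not needed for Theorem~\ref{thm}. Let $V=(V_1,\ldots,V_E)^\top$ count the events of each type in a possession. Set $a_k=(\Gamma_k[0,e])_{1\leq e\leq E}$, $Q_k=(\Gamma_k[e,e'])_{1\leq e,e'\leq E}$ and $\mu_{k,e}=\rho_{k,e,1}\rho_{k,e,2}$.

\begin{lemma}\label{lem:ind}
If the states $1,\ldots,E$ are transient under $\Gamma_k$, then $\kappa_k=\mathbb E_k[V]$ satisfies
\[
\kappa_k^\top=a_k^\top(I-Q_k)^{-1},\qquad
\mathbb E_k[M]=1+\sum_{e=1}^E\kappa_{k,e},\qquad
\mathbb E_k\Big[\sum_{j=1}^M\Delta T_j\Big]=\mu_{k,E+1}+\sum_{e=1}^E\kappa_{k,e}\,\mu_{k,e}.
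\]
\end{lemma}

\subsection{Connection to the approach of \citet{AGMS}}\label{sec:connection}

Theorem~\ref{thm} contains their Lemma~1. They assume that the proportions are positive, that $\{1,\ldots,E\}$ is an aperiodic transient communication class, and that the gamma parameters of any two components differ at \emph{every} event type. The last condition, used only at $E+1$, gives Assumption~\ref{ass}.3. Their transition matrices have positive entries by definition, which gives almost sure absorption and Assumption~\ref{ass}.2. If zero entries are allowed, transience still gives absorption, and communication gives Assumption~\ref{ass}.2 provided that $\Gamma_k[0,E+1]<1$. This proviso is necessary, and their proof uses it when it takes every event to be reachable from $0$.

Their proof identifies one group of parameters at a time, while the components are still mixed. It orders the components by their gamma parameters at one event type and removes them one by one with tail limits. It repeats this for each event type, with a new ordering each time. It then uses linear independence of the densities of the whole time vector to obtain $\pi_k$ and $\Gamma_k$, and a further independence argument to obtain the spatial parameters. Quoting Teicher's theorem would replace the tail limits but leave the other stages in place. In our proof, the single identity \eqref{eq:split} separates the components entirely, and no mixture remains afterwards.

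Treating time and space together also avoids a difficulty in their final stage. There, the coefficients of the linearly independent functions of types and times are differences of spatial densities. These differences themselves depend on the types and times, even after rescaling, because of the truncation. Linear independence over the constants is therefore not enough by itself to make them vanish. In the proof below, the coefficients do not depend on the variables to which Lemma~\ref{lem:indep} is applied.

\section{Conclusion}\label{sec:concl}

Identifiability of the possession mixture follows from one comparison of coefficients at the absorbing event. Neither aperiodicity nor communication between the transient states is needed, and components may share their parameters at all the other events. The proof of Theorem~\ref{thm} uses only the continuity and linear independence of the step densities. For a variant of the model with other step densities on $(0,\infty)\times D$, it is thus enough to check these two properties.

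\appendix
\section{Proofs of the results}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm}]
Quantities attached to $\wt\theta$ carry a tilde, and we write $\beta_k=\alpha_{k,E+1}$. For each sequence of types, the two mixture densities are continuous in the times and locations, so they agree everywhere.

\emph{Separating the components.} Fix all of $x$ except its last waiting time and location $(\Delta t_m,u_m)$. By \eqref{eq:model}, $\pi_kf_k$ is then a constant multiple of $p_{\beta_k}(\cdot,\cdot\mid u_{m-1})$, and $\wt\pi_k\wt f_k$ is a constant multiple of $p_{\wt\beta_k}(\cdot,\cdot\mid u_{m-1})$. By Lemma~\ref{lem:indep}, the terms carrying any given parameter $\beta$ have the same sum in both mixtures:
\begin{equation}\label{eq:split}
\sum_{l:\,\beta_l=\beta}\pi_lf_l(x)=\sum_{l:\,\wt\beta_l=\beta}\wt\pi_l\wt f_l(x)
\qquad\text{for all $\beta$ and all $x$.}
\end{equation}
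For $\beta=\beta_k$, the left side is $\pi_kf_k$, which is not the zero function. Hence each of the $K$ distinct values $\beta_k$ occurs in the list $(\wt\beta_l)$. This list has at most $K$ entries, so it is a permutation of $(\beta_1,\ldots,\beta_K)$. After relabeling, \eqref{eq:split} reads $\pi_kf_k=\wt\pi_k\wt f_k$. Integrating gives $\pi_k=\wt\pi_k$, and then $f_k=\wt f_k$.

\emph{Reading the parameters.} Given $k$ and $e$, choose $j$ with $\mathbb P_k(S_j=e)>0$. If $e\leq E$, then
\[
\Gamma_k[e,e']=\mathbb P_k(S_{j+1}=e'\mid S_j=e)=\wt\Gamma_k[e,e']\qquad\text{for all }e'.
\]
If $e\geq1$, then $p_{\alpha_{k,e}}(\cdot,\cdot\mid u)$ and $p_{\wt\alpha_{k,e}}(\cdot,\cdot\mid u)$ are both continuous versions of the conditional density of $(\Delta T_j,U_j)$ given $S_j=e$ and $U_{j-1}=u$ under $\mathbb P_k$. They therefore coincide for at least one $u$, and Lemma~\ref{lem:indep} gives $\alpha_{k,e}=\wt\alpha_{k,e}$.
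\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:indep}]
Suppose that $\sum_{\alpha\in A}c_\alpha p_\alpha(t,v\mid u)=0$ on $(0,\infty)\times D$, with $A$ finite and nonempty and all $c_\alpha\neq0$. For fixed $t$, formula \eqref{eq:step} is analytic in $v\in\mathbb R^2$, so the identity extends from the rectangle $D$ to all $v\in\mathbb R^2$. Let $\bar\alpha=(\bar\eta_1,\bar\eta_2,\bar\rho_2,\bar\rho_1)$ be the lexicographically largest element of $A$. Dividing by $p_{\bar\alpha}$ gives
\[
\sum_{\alpha\in A}c_\alpha\,
\frac{\gamma(t;\rho_1,\rho_2)}{\gamma(t;\bar\rho_1,\bar\rho_2)}\,
\frac{N(t,u;\bar\eta_1,\bar\eta_2)}{N(t,u;\eta_1,\eta_2)}
\prod_{h=1}^2\exp\left\{-\frac{(v^{(h)}-u^{(h)})^2}{2t}\Big(\frac1{\eta_h^2}-\frac1{\bar\eta_h^2}\Big)\right\}=0.
\]
Letting $v^{(1)}\to\infty$ removes the terms with $\eta_1<\bar\eta_1$ and leaves the others unchanged. Letting $v^{(2)}\to\infty$ then removes the remaining terms with $\eta_2<\bar\eta_2$. Those that survive have $(\eta_1,\eta_2)=(\bar\eta_1,\bar\eta_2)$, so each is just $c_\alpha$ times the gamma ratio, which is proportional to
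\[
t^{\rho_1-\bar\rho_1}\exp\{-(1/\rho_2-1/\bar\rho_2)\,t\}.
\]
For a surviving $\alpha\neq\bar\alpha$, either $\rho_2<\bar\rho_2$, or $\rho_2=\bar\rho_2$ and $\rho_1<\bar\rho_1$. In both cases the ratio tends to $0$ as $t\to\infty$. This leaves $c_{\bar\alpha}=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ind}]
For $1\leq e\leq E$ and $j\geq1$, we have $\mathbb P_k(S_j=e)=(a_k^\top Q_k^{j-1})[e]$. By transience, $\sum_{j\geq1}Q_k^{j-1}$ converges, and its sum is $(I-Q_k)^{-1}$. Summing over $j$ gives $\kappa_k$. The other two formulas follow by taking expectations in
\[
M=1+\sum_{e=1}^EV_e
\qquad\text{and}\qquad
\mathbb E_k\Big[\sum_{j=1}^M\Delta T_j\,\Big|\,M,S_1,\ldots,S_M\Big]=\mu_{k,E+1}+\sum_{e=1}^EV_e\,\mu_{k,e}.\qedhere
\]
\end{proof}

\end{document}
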